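# Perfect Sampling from the Regeneration Rate Alone

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 60J22; secondary 60G40, 65C05.

*Key words and phrases.* Ballot theorem, Burn-in, Kac's Theorem, Mass transport, Minorization condition, Mixture distribution, Split chain, Stopping time

## Abstract

Let $\Phi$ be a positive Harris recurrent Markov chain with invariant probability measure $\pi$ and a minorization condition on a set $C$. Hobert and Robert wrote $\pi$ as a mixture whose mixing variable cannot in general be simulated. We represent $\pi$ as the law of the split chain at an explicit forward stopping time. The stopping rule requires $\pi(C)$, or nonnegative unbiased estimators of it, but no drift condition and no bound on the tail of the regeneration time. It also applies without minorization to any ergodic chain that can be started from $\pi(\cdot\mid C)$.

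We then prove lower bounds for all procedures that draw the mixing variable from iid tour lengths, knowing only their mean $\mu$. Suppose that the lengths have variance $0<\sigma^2<\infty$. Then $k$ exact draws require of order $k^2$ tours, and the rule attains the optimal constant in the sense of Laplace transforms. A draw with total variation error at most $\eta$ requires $(1+o(1))\sigma^2/(2\mu^2\eta)$ tours on average as $\eta\downarrow0$, and the rule attains this too. When the variance is infinite, the rule is asymptotically optimal up to a factor of four in $k$ or $\eta$.

## 1 Introduction

Let $\Phi$ be a positive Harris recurrent Markov chain with invariant probability measure $\pi$, and suppose that $P(x,\cdot)\ge\varepsilon Q(\cdot)$ for $x\in C$. The split chain regenerates at rate $\rho=\varepsilon\pi(C)$, and its tours have length $\tau$ with mean $\mu=1/\rho$. The main theorem of Hobert and Robert (2000, 2004) states, for aperiodic chains, that

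$$\pi(A)=\sum_{t=1}^\infty \Pr(N_t\in A)\Pr(T^*=t). \tag{1}$$

Here $\Pr(T^*=t)=\Pr(\tau\ge t)/\mu$, and $N_t$ is the $t$th state of a tour conditioned to last at least $t$ steps. They turn (1) into an exact sampler when $C$ is the whole state space. Otherwise they approximate the law of $T^*$ and leave its exact simulation open.

We replace (1) by

$$\pi(A)=\sum_{n=1}^\infty \Pr(X_n\in A\mid T=n)\Pr(T=n), \tag{2}$$

where $T$ is a stopping time, so that a single forward run produces both the mixing variable and the component. Start from a regeneration, gain $\rho$ at each step, lose 1 at each later regeneration, and stop when the balance first exceeds a uniform random number. The age of the current tour at time $T$ is then an exact draw of $T^*$.

The gain $\rho$ may be replaced by nonnegative unbiased estimators of $\rho$. A gain that is too small gives an exact draw conditionally on stopping, and a gain that is too large gives an explicit bound on the error. In particular, once the split chain can be simulated, perfect sampling from $\pi$ is *equivalent* to nonnegative unbiased estimation of the single number $\pi(C)$.

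Some information of this kind is needed. Asmussen, Glynn and Thorisson (1992) showed that no algorithm works for all regenerative processes, and gave algorithms for special cases such as bounded $\tau$. Blanchet and Meng (2005) and Flegal and Herbei (2012) simulate $T^*$ with a Bernoulli factory, using a known summable bound on $\Pr(\tau\ge t)$. Their expected running time is infinite. Lee, Doucet and Łatuszyński (2014) obtain finite expected time for uniformly ergodic chains with an atom. The coupling constructions of Kendall (2004) and Connor and Kendall (2007) rest on drift conditions. Our hypothesis is not comparable with these. The laws with a given mean are not uniformly integrable and have no common summable tail bound, while a drift condition does not supply the value of $\pi(C)$.

Our main quantitative results determine the cost of sampling $T^*$ when $\mu$ is all that is known (Theorems 3 and 4). The competing procedures may process iid tour lengths in any way, provided that they are valid for every law with mean $\mu$. The lower bounds hold *at each nonconstant law of $\tau$*, and not only in the worst case. The rule matches them asymptotically, with the sharp constant when $\tau$ has finite variance and up to a factor of four in general. We also show that it is exactly optimal, at every horizon, among stopping rules that observe only visits to $C$ and are valid for all ergodic chains with a given $\pi(C)$ (Theorem 5).

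The rule itself has close relatives. It is modelled on the embedding of Bertoin and Le Jan (1992) and on the extra head schemes of Liggett (2002), Holroyd and Peres (2005) and Mörters and Redl (2014). With the constant gain $\rho$, identity (2) is an instance of the theory of balancing transports (Last and Thorisson, 2009). We claim no novelty for that case or for the mass transport argument. What we add is the treatment of noisy and misspecified gains, the resulting equivalence, and the optimality theory. Mörters and Redl prove that their rule is optimal among shifts that preserve the law of a two-sided chain. Our competitors are under no such constraint.

The representation is proved in Section 2. Section 3 contains the cost of the rule, the lower bounds and an application to burn-in. Two examples are given in Section 4, and Theorem 5 is proved in Section 5.

## 2 Representing $\pi$ by a Stopping Time

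### 2.1 Minorization and marked chains

Let $\Phi=\{X_n\}$ have kernel $P$ and invariant probability measure $\pi$ on a Borel set $\mathcal X\subseteq\mathbb R^p$. Fix a set $C$ with $\pi(C)>0$. We work with a *marked chain* $\Phi'=\{(X_n,\delta_n)\}$ of one of two kinds. Aperiodicity is not assumed for either.

*The split case.* The chain is $\pi$-irreducible and positive Harris recurrent, and $P(x,\cdot)\ge\varepsilon Q(\cdot)$ on $C$ for some $\varepsilon\in(0,1]$ and some probability measure $Q$. Each $\delta_n$ is Bernoulli$(\varepsilon)$, independent of $X_0,\dots,X_n$ and of the earlier $\delta$'s. If $X_n\in C$, then $X_{n+1}$ is drawn from $Q$ when $\delta_n=1$, and from the residual measure when $\delta_n=0$. Off $C$ it is drawn from $P(X_n,\cdot)$. This is the split chain of Athreya and Ney (1978) and Nummelin (1978).

*The unsplit case.* We assume only that $\pi$ is ergodic for $\Phi$, and we set $\varepsilon=1$ and $\delta_n\equiv1$.

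In both cases $\pi'=\pi\times\text{Bernoulli}(\varepsilon)$ is invariant for $\Phi'$. Put

$$\alpha=C\times\{1\},\qquad R_n=I\{(X_n,\delta_n)\in\alpha\},\qquad \rho=\pi'(\alpha)=\varepsilon\pi(C).$$

Let $\Pr_\alpha$ denote probability when $(X_0,\delta_0)\sim\pi'(\cdot\mid\alpha)$. In the split case this amounts to $X_1\sim Q$. In the unsplit case it means $X_0\sim\pi(\cdot\mid C)$.

Let $\tau=\min\{n\ge1:R_n=1\}$. By Kac's Theorem, $\mu=\mathrm E_\alpha\tau=1/\rho$. Define $T^*$ and $N_t$ by

$$\Pr(T^*=t)=\rho\,{\Pr}_\alpha(\tau\ge t),\qquad \Pr(N_t\in A)={\Pr}_\alpha(X_t\in A\mid\tau\ge t).$$

The *age* at time $n$ is $L_n=n-\max\{j<n:R_j=1\}$.

### 2.2 The representation

Let the *gains* be $W_n=g(\delta_n,\zeta_n)\ge0$, where the $\zeta_n$ are iid and independent of $\Phi'$. The $W_n$ are then iid. Write $w$ for their mean and assume that $0<w<\infty$. Let $U$ be uniform on $(0,1)$ and independent of everything else, and define

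$$D_n=\sum_{i=1}^nW_i-\sum_{i=1}^{n-1}R_i,\qquad T=\inf\{n\ge1:D_n>U\}.$$

**Theorem 1.** *For a marked chain of either kind, $\Pr_\alpha(T<\infty)=\min\{1,w\mu\}$. Moreover, for all measurable $A$ and all $t\in\mathbb N$,*

$${\Pr}_\alpha(T<\infty,\ X_T\in A,\ L_T=t)\le w\mu\,\Pr(N_t\in A)\Pr(T^*=t), \tag{3}$$

*with equality if $w\mu\le1$. Consequently:*

1. *If $w=\rho$, then $T<\infty$ a.s., $X_T\sim\pi$, and $L_T$ has the law of $T^*$. In particular, (2) holds.*
2. *If $w<\rho$, then $X_T$ and $L_T$ have these laws conditionally on $T<\infty$.*
3. *If $w>\rho$, then $T<\infty$ a.s., and their laws are within total variation distance $1-\rho/w$ of these laws.*

*Proof.* Extend $(X_n,\delta_n,W_n)$ to a stationary process indexed by $\mathbb Z$, and write $\Pr$ and $\mathrm E$ for its law. Conditioning on $R_0=1$ gives $\Pr_\alpha$. In the split case $\{R_n\}$ is a stationary renewal sequence, and in the unsplit case it is ergodic. Hence its averages converge to $\rho$ a.s. in both time directions. By stationarity,

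$$\Pr(X_0\in A,L_0=t)=\rho\,{\Pr}_\alpha(X_t\in A,\tau\ge t)=\Pr(N_t\in A)\Pr(T^*=t). \tag{4}$$

Summing (4) over $t$ gives (1).

Define heights $a_n$, $n\in\mathbb Z$, by $a_0=0$ and $a_{n+1}=a_n+R_n-W_{n+1}$. For $j<n$, let $\Lambda(j,n)$ be the Lebesgue measure of

$$\{y:\ a_j<y<a_j+R_j,\quad y\le a_i\text{ for }j<i<n,\quad y>a_n\}.$$

If $R_0=1$, then $a_n=1-D_n$ for $n\ge1$. Taking $y=1-U$ shows that $\Lambda(0,n)$ is $R_0$ times the conditional probability that $T=n$, given the chain and the gains. Since $\Lambda$ depends only on differences of heights, stationarity gives

$$
\begin{aligned}
\rho\,{\Pr}_\alpha(T<\infty,X_T\in A,L_T=t)
&=\sum_{n\ge1}\mathrm E\big[\Lambda(0,n)\,I\{X_n\in A,L_n=t\}\big]\\
&=\mathrm E\Big[I\{X_0\in A,L_0=t\}\sum_{j<0}\Lambda(j,0)\Big].
\end{aligned}\tag{5}
$$

The last sum telescopes. Put $b_0=a_{-1}+R_{-1}=W_0$, and $b_j=\min\{a_j,\dots,a_{-1}\}$ for $j<0$, so that $b_j=\min\{a_j,b_{j+1}\}$. Recall that $a_{j+1}\le a_j+R_j$. Apart from endpoints, the first two conditions defining $\Lambda(j,0)$ therefore say that $y\in(b_j,b_{j+1})$. The third says that $y>0$. Hence $\Lambda(j,0)=b_{j+1}^+-b_j^+$, and

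$$\sum_{j<0}\Lambda(j,0)=W_0-\Big(\inf_{j<0}a_j\Big)^+\le W_0. \tag{6}$$

Now $W_0$ is independent of $(X_0,L_0)$, so (4)–(6) prove (3). Also $a_{-n}/n\to w-\rho$ a.s. If $w<\rho$, the infimum in (6) is $-\infty$, equality holds in (3), and $\Pr_\alpha(T<\infty)=w\mu$.

Suppose that $w\ge\rho$. Multiplying all gains by a constant $c<\rho/w$ can only increase $T$, so $\Pr_\alpha(T<\infty)\ge cw\mu$. Letting $c\uparrow\rho/w$ gives $T<\infty$ a.s. When $w=\rho$, both sides of (3) are probability measures, so they are equal. Finally, if two probability measures satisfy $\nu\le(w/\rho)\nu'$, then $\nu(B)-\nu'(B)\le(1-\rho/w)\nu(B)$ for every $B$. This gives part 3. $\square$

The theorem corresponds to the following algorithm.

**Algorithm I:**

1. Start the marked chain from $\alpha$, draw $U$, and set $D=0$.
2. Simulate the next $(X_n,\delta_n)$ and $W_n$, and add $W_n$ to $D$. If $D>U$, return $X_n$ and $L_n$.
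3. If $(X_n,\delta_n)\in\alpha$, subtract 1 from $D$. Go to Step 2.

### 2.3 A simple example

Suppose that tours have length 1 or 3 with equal probability, and take $W_n\equiv\rho=1/2$. If $U<1/2$, the algorithm stops at once, at age 1. If $U>1/2$ and the first tour has length 3, it stops at age 2.

In the remaining case the second tour begins with balance $-1/2$. The balance at the start of successive tours is then a symmetric random walk with steps $\pm1/2$. The algorithm stops, at age 3, in the first tour of length 3 that begins at $-1/2$. The three ages thus have probabilities $1/2$, $1/4$ and $1/4$, which is the law of $T^*$.

### 2.4 The uniformly ergodic case

In the split case with $C=\mathcal X$, we have $\rho=\varepsilon$ and $R_n=\delta_n$. Take $W_n=\delta_n$. Then $D_n=\delta_n$, so $T=\tau$, and Theorem 1 says that $X_\tau\sim\pi$. This is the exact sampler that Hobert and Robert derive from (1), namely the multigamma coupler of Murdoch and Green (1998).

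### 2.5 The case in which $C\ne\mathcal X$

In general, Theorem 1 reduces perfect sampling to a scalar problem.

**Corollary 1.** *Consider any family of marked chains with common $C$ and $\varepsilon$, and suppose that each can be simulated under $\Pr_\alpha$. Whatever further access to the chains is allowed, the following are equivalent.*

1. *There is one algorithm that, for every chain in the family, halts a.s. and returns a draw from $\pi$.*
2. *There is one algorithm that, for every chain in the family, halts a.s. and returns a nonnegative unbiased estimator of $\pi(C)$.*

*Proof.* If $Y\sim\pi$, then $I_C(Y)$ is such an estimator. Conversely, multiply independent copies of the estimator by $\varepsilon$ and use them as the gains in Theorem 1. $\square$

## 3 The Cost of Drawing $T^*$ from iid Samples

Throughout this section we are in the split case, so the tours are iid.

### 3.1 The number of tours

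Let $J$ be the index of the tour containing $T$, with $J=\infty$ if $T=\infty$. Let $V_j$ be the sum of the gains over the $j$th tour, and put $Y_n=n-(V_1+\dots+V_n)$. The next formula is a form of the ballot theorem (Takács, 1967).

**Theorem 2.** *For $n\ge1$,*

$$\Pr(J>n)=\frac{\mathrm E\,Y_n^+}{n},\qquad\text{and}\qquad \mathrm E J=1+\mathrm E\sup_{n\ge0}Y_n .$$

*Proof.* The balance does not decrease within a tour, and at the last step of tour $j$ it equals $1-Y_j$. Thus $J>n$ if and only if $1-U\le\min_{1\le j\le n}Y_j$. Since $Y_1\le1$,

$$\Pr(J>n)=\mathrm E\Big(\min_{1\le j\le n}Y_j\Big)^+=\mathrm E\Big(Y_n-\max_{0\le j<n}Y_j\Big)^+=\mathrm E\max_{0\le j\le n}Y_j-\mathrm E\max_{0\le j<n}Y_j ,$$

where the second equality follows by reversing the order of the increments. Kac (1954) proved that $\mathrm E\max_{0\le j\le n}Y_j=\sum_{j=1}^n\mathrm EY_j^+/j$ for a random walk with integrable increments. This gives the first formula, and summing the display over $n$ gives the second. $\square$

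From now on the gains are a constant $w$. Then $L_T$ is a function of $U$ and the tour lengths $\tau_1,\dots,\tau_J$. Write $S_n=\tau_1+\dots+\tau_n$. For $w=1/\mu$, Theorem 2 becomes

$$\Pr(J>n)=\frac{\mathrm E(n\mu-S_n)^+}{n\mu}=\frac12\,\mathrm E\left|\frac{S_n}{n\mu}-1\right|. \tag{7}$$

### 3.2 Lower bounds

Fix $\mu>1$, and let $\mathcal F_\mu$ be the set of laws on $\mathbb N$ with mean $\mu$. For $F\in\mathcal F_\mu$, let $p_F$ be the corresponding law of $T^*$.

A *procedure* reads iid tour lengths one at a time and may use independent auxiliary randomness. It reads $M\le\infty$ lengths, and it returns an output if $M<\infty$. We call it *$(k,\eta)$-valid* if

$${\Pr}_F(M<\infty,\ \text{output}\in B)\le p_F^{\otimes k}(B)+\eta\qquad\text{for all }B\subseteq\mathbb N^k\text{ and }F\in\mathcal F_\mu .$$

For a procedure that halts a.s., this means that the output is within total variation distance $\eta$ of $k$ independent copies of $T^*$.

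Lower bounds for these procedures also apply to sampling $\pi$ itself from a transition simulator. Indeed, consider the chain on $\mathbb N$ that moves from $x>1$ to $x-1$, and from 1 to a draw from $F$. It has $\pi=p_F$ and $\pi(\{1\})=1/\mu$, and its simulator reveals nothing beyond iid draws from $F$.

The first lemma says that a valid procedure must sometimes fail to halt when the true mean is too small. Its proof adds a rare long tour, a device that goes back to the impossibility result of Asmussen et al. (1992).

**Lemma 1.** *If a procedure is $(k,\eta)$-valid and $G$ is a law on $\mathbb N$ with mean $m<\mu$, then*

$${\Pr}_G(M<\infty)\le(m/\mu)^k+\eta .$$

*Proof.* For an integer $t>\mu$, let $G_t$ be the mixture of $G$ and the point mass at $t$ that gives the latter weight $(\mu-m)/(t-m)$. Then $G_t\in\mathcal F_\mu$, and $G_t\to G$ in total variation. For fixed $n$ and $l$, validity gives

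$${\Pr}_{G_t}\big(M\le n,\ \text{output}\in\{1,\dots,l\}^k\big)\le\big(\mathrm E_{G_t}\min\{\tau,l\}/\mu\big)^k+\eta .$$

The event depends on at most $n$ lengths, so we may let $t\to\infty$ and replace $G_t$ by $G$ on both sides. Now let $n,l\to\infty$. $\square$

To transfer this bound to a given $F\in\mathcal F_\mu$ that is not a point mass, we use the tilt familiar from empirical likelihood. Expectations below are under $F$. For $0<\theta\le1/\mu$, define $m$ by $\mathrm E[(\tau-m)/(1+\theta\tau)]=0$, and put

$$s=\mu-m,\qquad G(t)=F(t)\frac{1+\theta m}{1+\theta t},\qquad G'(t)=F(t)\frac{1+\theta t}{1+\theta\mu},\qquad z=\sqrt{\frac{1+\theta m}{1+\theta\mu}} .$$

Then $G$ and $G'$ are probability laws, $G$ has mean $m$, and $\sqrt{GG'}=zF$.

The same tilt will give our upper bounds, through the variable $\xi=(1+\theta m)(\tau-m)/(1+\theta\tau)$. We have $\mathrm E\xi=0$ and $\tau-m-\xi=\theta(\tau-m)^2/(1+\theta\tau)$. Therefore

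$$\xi\le\tau-m,\qquad s=\theta\,\mathrm E\frac{(\tau-m)^2}{1+\theta\tau}>0,\qquad \mathrm E\xi^2\le\frac{(1+\theta m)^2s}{\theta}. \tag{8}$$

Let $K=\mathrm E\log\{F(\tau)/G(\tau)\}$. The inequality $z^{-2}-1\ge2(1-z)$ and Jensen's inequality give

$$1-z\le\frac{\theta s}{2(1+\theta m)},\qquad K\le\log\frac{1+\theta\mu}{1+\theta m}\le\theta s. \tag{9}$$

Both $s$ and $1-z$ are continuous and positive on $(0,1/\mu]$, and both tend to 0 as $\theta\downarrow0$. Hence every sufficiently small positive value of either one is attained by some $\theta$, and any such choice of $\theta$ tends to 0 with the value.

If $\sigma^2=\operatorname{Var}\tau<\infty$, then as $\theta\downarrow0$,

$$s\sim\theta\sigma^2,\qquad 1-z\sim\theta^2\sigma^2/2,\qquad K\sim\theta^2\sigma^2/2. \tag{10}$$

The first relation follows from (8) by dominated convergence, and the second from $z^{-2}-1=\theta s/(1+\theta m)$. For the third, expand $K=\mathrm E\log(1+\theta\tau)-\log(1+\theta m)=\theta s-\theta^2\sigma^2/2+o(\theta^2)$.

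**Lemma 2.** *A $(k,0)$-valid procedure satisfies $\mathrm E_Fz^M\le(1-s/\mu)^{k/2}$. A $(1,\eta)$-valid procedure satisfies $K\,\mathrm E_FM\ge s/\mu-\eta$.*

*Proof.* Let $h_n(t_1,\dots,t_n)$ be the conditional probability that $M=n$, given the first $n$ lengths. By the Cauchy–Schwarz inequality,

$$\mathrm E_Fz^M=\sum_{n\ge0}\ \sum_{t_1,\dots,t_n}h_n(t_1,\dots,t_n)\prod_{i=1}^n\sqrt{G(t_i)G'(t_i)}\le\sqrt{{\Pr}_G(M<\infty)\,{\Pr}_{G'}(M<\infty)} .$$

Lemma 1 now gives the first claim.

For the second, we may assume that $\mathrm E_FM<\infty$, and we use the change of measure argument of Wald (1947). The laws $F$ and $G$ have the same support, and $\log(F/G)$ is integrable under $F$. Jensen's inequality and Wald's identity give

$${\Pr}_G(M<\infty)=\mathrm E_F\prod_{i=1}^M\frac{G(\tau_i)}{F(\tau_i)}\ge e^{-K\mathrm E_FM}\ge1-K\,\mathrm E_FM .$$

Apply Lemma 1 again. $\square$

When Algorithm I is run $k$ times, its total number of tours has generating function $(\mathrm Ez^J)^k$. A faster procedure would have a larger generating function. The next theorem limits how much larger it can be.

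**Theorem 3.** *Let $F\in\mathcal F_\mu$ not be a point mass, and take $w=1/\mu$. There are $z_0<1$ and a function $c:[z_0,1)\to[1/4,\infty)$, both depending only on $F$, with the following property. For every $k\ge1$, every procedure that returns $k$ independent exact draws of $T^*$ for all laws in $\mathcal F_\mu$ satisfies*

$$\mathrm E_Fz^M\le\big(\mathrm E_Fz^J\big)^{k\,c(z)},\qquad z_0\le z<1 .$$

*If $\sigma^2<\infty$, then $c(z)\to1$ as $z\uparrow1$, and*

$$1-\mathrm E_Fz^J\sim\frac{\sigma}{\mu}\sqrt{\frac{1-z}{2}}. \tag{11}$$

*Proof.* For $z$ near 1, choose a corresponding $\theta$ and set $c(z)=\log(1-s/\mu)/(2\log\mathrm Ez^J)$. The inequality is then Lemma 2. Since $J<\infty$ a.s.,

$$c(z)\sim\frac{s}{2\mu\,(1-\mathrm Ez^J)}\qquad(z\uparrow1). \tag{12}$$

Let $\xi_i$ be the value of $\xi$ for the $i$th tour. By (8), $n\mu-S_n\le ns-\sum_{i\le n}\xi_i$. The last sum has mean zero, so its negative part has mean at most $\frac12\sqrt{n\mathrm E\xi^2}$. Thus (7) gives

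$$\Pr(J>n)\le\frac s\mu+\frac1{2\mu}\sqrt{\frac{\mathrm E\xi^2}{n}} .$$

We also have

$$1-\mathrm Ez^J=(1-z)\sum_{n\ge0}z^n\Pr(J>n),\qquad \sum_{n\ge1}\frac{z^n}{\sqrt n}\le\int_0^\infty\frac{z^x}{\sqrt x}\,dx\le\frac{\Gamma(1/2)}{\sqrt{1-z}} .$$

By (8) and (9), $1-z\le\theta s/2$ and $(1-z)\mathrm E\xi^2\le(1+\theta m)s^2/2$. Combining these bounds,

$$1-\mathrm Ez^J\le\frac s\mu\left(\frac{\theta\mu}2+1+\Gamma(1/2)\sqrt{\frac{1+\theta m}{8}}\right).$$

The factor in parentheses tends to $1+\Gamma(1/2)/\sqrt8<2$. By (12), $c(z)\ge1/4$ for $z$ near 1.

Now suppose that $\sigma^2<\infty$, and let $Z$ be standard normal. By (7), the central limit theorem and uniform integrability,

$$\Pr(J>n)\sim\frac{\sigma\,\mathrm E|Z|}{2\mu\sqrt n}.$$

Since $\sum_{n\ge1}z^n/\sqrt n\sim\Gamma(1/2)/\sqrt{1-z}$ and $\Gamma(1/2)\,\mathrm E|Z|=\sqrt2$, we obtain (11). By (10), $s\sim\sigma\sqrt{2(1-z)}$, and (12) gives $c(z)\to1$. $\square$

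**Corollary 2.** *Suppose that $0<\sigma^2<\infty$. The number of tours used by $k$ runs of Algorithm I, divided by $k^2$, converges in distribution to $\sigma^2/(4\mu^2Z^2)$. Let $M_k$ be the number used by any procedure that makes $k$ independent exact draws for all laws in $\mathcal F_\mu$. Then, for $\lambda,x>0$,*

$$\limsup_{k\to\infty}\mathrm E_Fe^{-\lambda M_k/k^2}\le\mathrm Ee^{-\lambda\sigma^2/(4\mu^2Z^2)},\qquad \limsup_{k\to\infty}{\Pr}_F(M_k\le xk^2)\le e^{-\sigma^2/(8\mu^2x)} .$$

*Proof.* Take $z=e^{-\lambda/k^2}$. By (11), $(\mathrm Ez^J)^k\to\exp\{-(\sigma/\mu)\sqrt{\lambda/2}\}$, which is the Laplace transform of $\sigma^2/(4\mu^2Z^2)$. Theorem 3 gives the first bound. The second follows from Markov's inequality with $\lambda=\sigma^2/(8\mu^2x^2)$. $\square$

Thus sharing tours among the $k$ draws cannot remove the quadratic cost. An infinite expected cost for one exact draw is also unavoidable whenever $F$ is not a point mass. Indeed, Lemma 2 and (9) give $\mathrm E_FM\ge(1-\mathrm E_Fz^M)/(1-z)\ge1/(\theta\mu)$ for every small $\theta$.

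### 3.3 An application to burn-in

The expected cost becomes finite once a positive error is allowed. For $0<\eta<1$, let $J_\eta$ be the number of tours used with the gain $w=1/\{(1-\eta)\mu\}$. By Theorem 1, $X_T$ is within total variation distance $\eta$ of $\pi$, and so is every later state $X_{T+n}$. Likewise, $L_T$ is within $\eta$ of $T^*$. These guarantees hold whatever the tail of $\tau$.

Let $n_F(\eta)$ be the infimum of $\mathrm E_FM$ over all $(1,\eta)$-valid procedures.

**Theorem 4.** *Let $F\in\mathcal F_\mu$ not be a point mass. Then $n_F(\eta)\le\mathrm E_FJ_\eta<\infty$ for every $\eta\in(0,1)$, and*

$$\mathrm E_FJ_{4\eta}\le(1+o(1))\,n_F(\eta)\qquad(\eta\downarrow0).$$

*If $\sigma^2<\infty$, then $\mathrm E_FJ_\eta\le1+\sigma^2/\{2\mu^2\eta(1-\eta)\}$ for every $\eta\in(0,1)$, and*

$$n_F(\eta)\sim\mathrm E_FJ_\eta\sim\frac{\sigma^2}{2\mu^2\eta}\qquad(\eta\downarrow0).$$

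*Proof.* The rule is $(1,\eta)$-valid, so $n_F(\eta)\le\mathrm EJ_\eta$. For small $\eta$, choose $\theta$ such that $s=2\eta\mu$. Lemma 2 and (9) give

$$n_F(\eta)\ge\frac\eta K\ge\frac1{2\theta\mu}. \tag{13}$$

For the upper bounds we use the inequality of Kingman (1962): a random walk started at 0, whose increments have mean $-d<0$ and variance $v$, has expected supremum at most $v/(2d)$.

The gain defining $J_{4\eta}$ satisfies $1/w=\mu-2s=m-s$. Hence, by (8),

$$Y_n=w\sum_{i=1}^n(m-s-\tau_i)\le w\sum_{i=1}^n(-s-\xi_i).$$

Theorem 2, Kingman's inequality and (8) now give

$$\mathrm EJ_{4\eta}\le1+\frac{w\,\mathrm E\xi^2}{2s}\le1+\frac{w(1+\theta m)^2}{2\theta}=\frac{1+o(1)}{2\theta\mu}.$$

Together with (13), this proves the comparison. It also proves finiteness for every $\eta$, because $J_\eta$ is nonincreasing in $\eta$.

If $\sigma^2<\infty$, apply Kingman's inequality directly to $Y_n=n-wS_n$ with $w=1/\{(1-\eta)\mu\}$. Here $d=\eta/(1-\eta)$ and $v=w^2\sigma^2$, which gives the stated bound on $\mathrm EJ_\eta$. By (10), $K\sim s^2/(2\sigma^2)=2\eta^2\mu^2/\sigma^2$. The first inequality in (13) then gives the matching lower bound. $\square$

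We do not know the best constants in Theorems 3 and 4 when $\sigma^2=\infty$.

When $\mu$ is known only through bounds, the best attainable accuracy can be computed exactly.

**Corollary 3.** *Let $1\le\mu_1<\mu_2$.*

1. *Among procedures that halt a.s. for every law with mean in $[\mu_1,\mu_2]$, the smallest worst-case total variation error for $T^*$ over these laws is $1-\mu_1/\mu_2$. It is attained by $w=1/\mu_1$.*
2. *Suppose that a procedure returns $T^*$ exactly, conditionally on halting, for every law with mean at most $\mu_2$. Under any law with mean $m\le\mu_2$, it halts with probability at most $m/\mu_2$. The gain $w=1/\mu_2$ attains this bound for all such laws.*

*Proof.* Both attainment statements follow from Theorem 1. For the bounds, apply Lemma 1 with $\mu=\mu_2$ and $k=1$. In part 1, a procedure with worst-case error $\eta$ halts a.s. under a law of mean $\mu_1$, so $1\le\mu_1/\mu_2+\eta$. In part 2, take $\eta=0$; the case $m=\mu_2$ is trivial. $\square$

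## 4 Two Examples

### 4.1 A Metropolis–Hastings chain without minorization

Suppose that $\pi$ has Lebesgue density $\gamma/\kappa$, where $\gamma$ can be evaluated. Let $\Phi$ be any Metropolis–Hastings chain for which $\pi$ is ergodic. Choose a ball $C\subseteq\mathcal X$ with $\pi(C)>0$ on which $\gamma$ has a known upper bound, so that $\pi(\cdot\mid C)$ can be sampled by rejection.

If $\kappa$ is known, take $W_n=\operatorname{vol}(C)\,\gamma(\zeta_n)/\kappa$, with the $\zeta_n$ uniform on $C$. Then $w=\pi(C)$, and Algorithm I in the unsplit case returns an exact draw from $\pi$. No rate of convergence is needed.

If we know only that $\kappa_1\le\kappa\le\kappa_2$, use $\kappa_1$ in place of $\kappa$. The algorithm then halts a.s., and its output is within total variation distance $1-\kappa_1/\kappa_2$ of $\pi$.

### 4.2 A queue with known load

Let $X_{n+1}=(X_n-1)^++B_{n+1}$, where the $B_n$ are iid nonnegative integers. Their mean $\beta\in(0,1)$ is known, but their law is not. Take $C=\{0\}$ and $\varepsilon=1$. A tour length is the total progeny of a branching process with offspring law that of $B_1$, so

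$$\mu=\frac1{1-\beta},\qquad \sigma^2=\frac{\operatorname{Var}B_1}{(1-\beta)^3}.$$

Start from an empty queue and stop at the first $n\ge1$ for which

$$(1-\beta)n-\#\{1\le i<n:X_i=0\}>U .$$

The stopped state is exactly stationary for every arrival law with mean $\beta$, including those with infinite variance. With the larger gain $(1-\beta)/(1-\eta)$, the error is at most $\eta$ and the expected number of tours is at most $1+\operatorname{Var}B_1/\{2(1-\beta)\eta(1-\eta)\}$.

## 5 Optimality without Regeneration

In the unsplit case the tours need not be independent, and Section 3 does not apply. There is nevertheless an exact optimality property, analogous to Theorem 4 of Mörters and Redl (2014).

Call a randomized stopping time $T'\ge1$ *blind* if it observes only $R_1,R_2,\dots$. Such a rule is described by the conditional probabilities $q_n(r_1,\dots,r_n)$ that $T'=n$, given $R_1=r_1,\dots,R_n=r_n$.

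**Theorem 5.** *Fix $\rho\in(0,1)$ and a constant gain $w>0$. Suppose that a blind rule $T'$ satisfies*

$${\Pr}_\alpha(T'<\infty,\ X_{T'}\in A)\le(w/\rho)\,\pi(A)\quad\text{for all }A,$$

*for every ergodic chain and every set $C$ with $\pi(C)=\rho$. Then, for each such chain and every $n\ge1$,*

$$\mathrm E_\alpha\min\{T',n+1\}\ \ge\ \mathrm E_\alpha\min\{T,n+1\}=1+\frac1\rho\,\mathrm E\max_{0\le i\le n}\Big(\sum_{j=1}^iR_{-j}-iw\Big),$$

*where the last expectation refers to the stationary chain.*

By Theorem 1, $T$ itself satisfies the hypothesis. When $w=\rho$, so does every blind rule that is exact for all these chains.

*Proof.* We first show that every binary word $r_{-n},\dots,r_0$ satisfies

$$\sum_{j=-n}^{-1}r_j\,q_{-j}(r_{j+1},\dots,r_0)\le w. \tag{14}$$

Consider a finite chain that moves around the cycle

$$x_{-n}\to\dots\to x_0\to y\to y'\to x_{-n}.$$

It spends one step at each $x_j$ and geometric times at $y$ and $y'$. Let $C=\{x_j:r_j=1\}\cup\{y\}$, and choose the two mean holding times so that $\pi(C)=\rho$. The states $x_j$ all have the same stationary mass, say $p$. Under $\Pr_\alpha$, starts at $x_{-n},\dots,x_{-1}$ show that the probability of stopping at $x_0$ is at least $p/\rho$ times the left side of (14). By hypothesis this probability is at most $wp/\rho$, which proves (14).

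Now take the stationary version of the given chain. Give mass $R_j$ to each time $j$, and let it send $R_j\,q_{l-j}(R_{j+1},\dots,R_l)$ to each time $l>j$. By (14), no time receives more than $w$.

Let $H_n$ be the mass belonging to times $-n,\dots,-1$ that has not been delivered by time 0. By stationarity,

$$\mathrm EH_n=\rho\sum_{j=1}^n{\Pr}_\alpha(T'>j)=\rho\,\big(\mathrm E_\alpha\min\{T',n+1\}-1\big).$$

For $i\le n$, the times $-i,\dots,-1$ can deliver at most $iw$ by time 0. In the notation of the proof of Theorem 1, it follows that

$$H_n\ge\max_{0\le i\le n}\Big(\sum_{j=1}^iR_{-j}-iw\Big)=(-b_{-n})^+ .$$

For the rule $T$, the undelivered mass of time $j$ is the length of $(b_j,b_{j+1})\cap(-\infty,0]$. Since $b_0=w>0$, these lengths sum over $j=-n,\dots,-1$ to $(-b_{-n})^+$. Thus equality holds for $T$. $\square$

## References

Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem, *ACM Transactions on Modeling and Computer Simulation* **2**: 130–157.

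Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains, *Transactions of the American Mathematical Society* **245**: 493–501.

Bertoin, J. and Le Jan, Y. (1992). Representation of measures by balayage from a regular recurrent point, *Annals of Probability* **20**: 538–548.

Blanchet, J. and Meng, X.-L. (2005). Exact sampling, regeneration and minorization conditions, *Technical report*.

Connor, S. B. and Kendall, W. S. (2007). Perfect simulation for a class of positive recurrent Markov chains, *Annals of Applied Probability* **17**: 781–808.

Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory, *Electronic Journal of Statistics* **6**: 10–37.

Hobert, J. P. and Robert, C. P. (2000). Moralizing perfect sampling, *Technical report*.

Hobert, J. P. and Robert, C. P. (2004). A mixture representation of $\pi$ with applications in Markov chain Monte Carlo and perfect sampling, *Annals of Applied Probability* **14**: 1295–1305.

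Holroyd, A. E. and Peres, Y. (2005). Extra heads and invariant allocations, *Annals of Probability* **33**: 31–52.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory, *Duke Mathematical Journal* **21**: 501–509.

Kendall, W. S. (2004). Geometric ergodicity and perfect simulation, *Electronic Communications in Probability* **9**: 140–151.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1, *Biometrika* **49**: 315–324.

Last, G. and Thorisson, H. (2009). Invariant transports of stationary random measures and mass-stationarity, *Annals of Probability* **37**: 790–813.

Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to Sequential Monte Carlo, arXiv:1407.5770.

Liggett, T. M. (2002). Tagged particle distributions or how to choose a head at random, *in* V. Sidoravicius (ed.), *In and Out of Equilibrium*, Birkhäuser, Boston, pp. 133–162.

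Mörters, P. and Redl, I. (2014). Skorokhod embeddings for two-sided Markov chains, arXiv:1407.4734.

Murdoch, D. J. and Green, P. J. (1998). Exact sampling from a continuous state space, *Scandinavian Journal of Statistics* **25**: 483–502.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **43**: 309–318.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*, John Wiley and Sons, New York.

Wald, A. (1947). *Sequential Analysis*, John Wiley and Sons, New York.
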